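# THE BEST GREEDY NUMBERING FOR INTEGRAL MULTIFLOW IN DIRECTED TREES WITH SEVERAL ROOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm of Costa, Létocart and Roupin finds a maximum integral multiflow in a rooted tree. For all $r,B\ge 2$ we construct a directed tree with $r$ roots, in which no commodity can carry more than $B$ units, and on which the greedy algorithm loses $(r-1)(B-1)$ units or more for *every* numbering of the commodities. We prove that this is the exact worst case when only one vertex has several entering edges, which includes all directed trees with two roots. For arbitrary directed trees it is the worst case up to a factor of 4. Deciding whether some numbering loses nothing is NP-complete, even with two roots.

**keywords.** maximum integral multiflow, greedy algorithm, directed tree, lower bound.

## 1. Introduction

Let $T=(V,E)$ be a directed tree, that is, an orientation of a tree, with a positive integral capacity $u_e$ on each edge. There are $K$ commodities, and commodity $k$ uses a directed path $p_k$ from $s_k$ to $t_k\neq s_k$. An integral multiflow sends an integral amount along each path without exceeding the capacities. Its maximum total value $\Phi^*$ can be computed in polynomial time and equals the minimum weight of a multicut [4]. The *greedy algorithm* takes the commodities in the order of a given *numbering* and sends on each path as much as the residual capacities allow. Costa, Létocart and Roupin [4] gave a numbering that makes it optimal in rooted trees. They showed that their procedure fails on a tree with a second root, and reported a counter-example for each of the other numbering rules they had tried. This leaves open whether every instance has a good numbering and, if not, how much the best numbering can lose.

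Earlier work mainly concerns orders chosen without full knowledge of the instance. Hoffman, Kolen and Sakarovitch [9] related totally balanced matrices to packing programs that a single greedy order solves for all right-hand sides. Adler, Hoffman and Shamir [1] studied such orders for transportation and flow problems. In trees, the bottom-up order of Garg, Vazirani and Yannakakis [8] always routes at least $\Phi^*/2$; see [6] for an extension to subtrees. Böckenhauer, Frei and Horvath [2] showed that this ratio is best possible for priority algorithms for edge-disjoint paths in undirected trees. Negative results of this kind do not apply to a numbering chosen for the instance at hand. With unit capacities, for example, it is enough to put the paths of an optimal solution first, and a feasible transportation problem always has a successful greedy order [1]. We know of no published lower bound on the loss of the best numbering in directed trees.

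In this paper the numbering may depend on the whole instance. Call a vertex a *root* if no edge enters it, and a *junction* if at least two edges enter it. Suppose that $T$ has $r\ge2$ roots and that every path $p_k$ has an edge of capacity at most $B$, where $B\ge 2$. We prove three results.

- There are instances with one junction on which every numbering loses at least $(r-1)(B-1)$ units (Theorem 1).
- It is NP-complete to decide whether some numbering is optimal, even if $r=2$ (Theorem 2).
- Some numbering always loses at most $(r-1)(B-1)$ units if there is one junction, and at most $(4r-6)(B-1)$ units in general (Theorem 3).

The worst-case loss is therefore of order $(r-1)(B-1)$, whatever the numbers of vertices and commodities.

Our examples force the greedy algorithm to solve a balancing problem similar to Tijdeman's chairman assignment problem [13]. The upper bound borrows two ideas from the rounding of assignments and unsplittable flows [5], [10], [11]: shift flow along alternating cycles, and let each constraint be disturbed by only one demand. The additional difficulty here is that the greedy algorithm cannot choose its amounts, since each positive amount must saturate an edge at the moment it is routed.

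Section 2 fixes the notation and gives a small example. Section 3 contains the construction and the hardness result. Section 4 proves the upper bound.

## 2. The model and a first example

We identify a path with its set of edges. For a vector $y$ indexed by paths, $y(e)$ denotes the sum of its entries over the paths containing $e$. Thus

$$\Phi^*=\max\Big\{\sum_{k=1}^K y_k \;:\; y(e)\le u_e\ \ \forall e\in E,\quad y\in\mathbb N^K\Big\}.$$

The *bottleneck* of commodity $k$ is $\min_{e\in p_k}u_e$. The *loss* of a numbering is $\Phi^*$ minus the value of its greedy multiflow.

Let $J$ be the number of junctions, and call an edge entering a junction an *inlet*. Since the in-degrees sum to $|V|-1$, there are exactly $r+J-1$ inlets, and $J\le r-1$. Rooted trees are the case $r=1$, $J=0$. If $r=2$ then $J=1$.

We use two classical results.

- (Camion [3].) The edge-path incidence matrix of a family of directed paths in a directed tree is totally unimodular.
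- (Stiemke; see [12].) If a real matrix $D$ admits no vector $d$ with $Dd\le0$ and $Dd\ne0$, then $wD=0$ for some row vector $w$ whose entries are all positive.

Seven commodities are enough to defeat every numbering. Take the tree formed by the following four chains, with the capacities shown on the arrows:

$$v_1\xrightarrow{2}v_2\xrightarrow{3}o,\qquad v_3\xrightarrow{2}v_4\xrightarrow{3}v_5\xrightarrow{4}o,$$

$$o\xrightarrow{3}w_1\xrightarrow{2}w_2,\qquad o\xrightarrow{4}w_3\xrightarrow{3}w_4\xrightarrow{2}w_5.$$

The source-sink pairs are

$$(v_1,w_2),\ (v_1,w_4),\ (v_2,w_5),\ (v_3,w_1),\ (v_3,w_3),\ (v_4,w_2),\ (v_5,w_5).$$

One unit on each path is feasible. Every path has four edges and the capacities sum to 28. Hence $\Phi^*=7$, and an optimal multiflow saturates every edge.

Each of $v_2,v_4,v_5,w_1,w_3,w_4$ is an end of exactly one path, and the capacities of its two edges differ by 1. So in an optimal multiflow these six paths carry one unit each, and then so does the seventh. But all the bottlenecks equal 2, so the greedy algorithm sends two units on whichever path comes first. No numbering gives more than 6.

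## 3. Trees on which every numbering fails

We describe one construction (subsection 3.1) and use it twice, first to force a large loss (subsection 3.2) and then to prove NP-completeness (subsection 3.3).

3.1. **The construction.** Fix $r\ge2$ and $M\ge1$. A *pattern* is a sequence of $\ell$ *stages*. Stage $j$ consists of a nonempty list of *items* with positive integral sizes, and a vector $x_j\in\mathbb N^r$ whose entries sum to the total size of these items. Let $W$ be the total size of all the items of the pattern.

Concatenate $N=rM$ copies of the pattern and number the resulting stages $1,\dots,N\ell$. Assign $M$ copies to each index $i\in\{1,\dots,r\}$. The tree has a single junction $o$, and its edges are as follows.

- For each $i$ there is a *chain* of consecutive edges $e_{i,0},e_{i,1},\dots,e_{i,N\ell}$ from root $i$ to $o$. The capacity of $e_{i,j}$ is $M+x_{1,i}+\dots+x_{j,i}$.
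- For each copy $q$ there is an edge $(o,o_q)$ of capacity $W+1$, called its *stem*.
- For each item of copy $q$ there is an edge from $o_q$ to a new leaf, with capacity equal to the size of the item.
- For each copy $q$ there is an edge of capacity 2 from $o_q$ to one more leaf $o'_q$.

There are two kinds of commodities. For each item of stage $j$ and each $i$, one commodity goes from the tail of $e_{i,j}$ to the leaf of the item. For each copy $q$ assigned to $i$, one commodity, called a *probe*, goes from root $i$ to $o'_q$.

We have $\Phi^*=N(W+1)$. The stems give the upper bound. To attain it, send one unit on each probe and divide the items of each stage $j$ among the chains so that chain $i$ supplies $x_{j,i}$ units.

This optimal multiflow may split an item between several chains, which the greedy algorithm could imitate by saturating chain edges. The probes prevent it from doing so in every copy.

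**Lemma 1.** *Consider a numbering with loss $L$, and let $z_{i,j}$ be the final residual capacity of $e_{i,j}$.*

*(a) For $0\le j\le N\ell$ we have $\sum_{i=1}^r z_{i,j}\le L$.*

*(b) If $M\ge3L+2$, there is a copy in which each item receives its full size from a single commodity.*

*Proof.* Let $\alpha=\sum_i z_{i,0}\ge0$, so that the probes carry $N-\alpha$ units. Let $\delta_j\ge0$ be the total size of the items of stage $j$ minus the flow that they receive. Then

$$L=\alpha+\delta_1+\dots+\delta_{N\ell},\qquad \sum_i z_{i,j}=\alpha+\delta_1+\dots+\delta_j,$$

which proves (a).

Call a step of the greedy algorithm *early* if no chain edge is saturated when the step ends. Choose a chain $i$ that has an edge saturated by the first step that is not early. If all the steps are early, choose any chain. The probes from root $i$ use every edge of chain $i$. Hence, among those that carry positive flow, at most one is not early.

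The probes from root $i$ carry $M-z_{i,0}\ge M-L$ units in total, and each carries at most 2. A probe carrying 2 leaves at most $W-1$ units for the items of its copy, so there are at most $L$ such probes. Thus at least $M-3L\ge2$ probes from root $i$ carry exactly one unit. One of them is early; let $q$ be its copy.

Every step that routes positive flow saturates an edge of its path. This probe saturates neither a chain edge nor its last edge, so it saturates the stem. The items of copy $q$ had therefore already received all their $W$ units. They received them in early steps, none of which saturated the stem. So each step that sent positive flow to one of these items saturated the edge of that item, and there was exactly one such step per item. □

3.2. **The loss.** We now choose a pattern along which the residual capacities must run through all residues modulo $B$.

**Theorem 1.** *For all integers $r,B\ge2$ there is an instance with $r$ roots, one junction and all bottlenecks at most $B$, on which every numbering has loss at least $(r-1)(B-1)$.*

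*Proof.* Put $\Lambda=(r-1)(B-1)$, and let $\varepsilon_1,\dots,\varepsilon_r$ be the unit vectors of $\mathbb Z^r$. Choose $i_1,\dots,i_\ell\in\{1,\dots,r-1\}$ so that the first $r-1$ coordinates of the vectors

$$\varepsilon_{i_1}+\dots+\varepsilon_{i_j},\qquad j=1,\dots,\ell,$$

take every value in $(\mathbb Z/B\mathbb Z)^{r-1}$. This is possible because any element of this group can be reached from any other by adding unit vectors.

Let stage $j$ have one item of size $B$, and set $x_j=\varepsilon_{i_j}+(B-1)\varepsilon_r$. Apply the construction with $M=3\Lambda$. The last edge of every path has capacity at most $B$.

Suppose that some numbering has loss $L\le\Lambda-1$. Then $M\ge3L+2$. Let $j_0+1,\dots,j_0+\ell$ be the stages of the copy given by Lemma 1(b). In each of these stages, each chain supplies either 0 or $B$ units. Therefore

$$z_{i,j_0+j}\equiv z_{i,j_0}+x_{1,i}+\dots+x_{j,i}\pmod B\qquad(1\le j\le\ell).$$

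By the choice of the pattern, there is a $j$ such that $z_{i,j_0+j}\equiv-1\pmod B$ for all $i\le r-1$. These $r-1$ residual capacities are nonnegative, so each is at least $B-1$. Lemma 1(a) gives $L\ge\Lambda$, a contradiction. □

3.3. **Complexity of choosing a numbering.** Given positive integers with sum $rS$, consider the problem of partitioning them into $r$ groups of sum $S$. It is NP-complete for $r=2$ (Partition) and strongly NP-complete when $r$ is part of the input (3-Partition) [7].

**Theorem 2.** *Deciding whether an instance has a numbering with loss 0 is NP-complete for directed trees with two roots. It is strongly NP-complete for directed trees with one junction and an arbitrary number of roots.*

*Proof.* The problem is in NP because $\Phi^*$ can be computed in polynomial time. Given an instance of the partition problem, take a pattern with one stage, whose item sizes are the given integers and whose vector is $(S,\dots,S)$. Apply the construction with $M=2$. The resulting instance has polynomial size and its capacities are at most $2rS+2$.

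Suppose that a numbering has loss 0. By Lemma 1(a) all chain edges are saturated, so each chain supplies exactly $S$ units to the items of each copy. By Lemma 1(b) there is a copy in which no item is split. This copy gives the required partition.

Conversely, suppose that a partition exists. In every copy, serve the items of group $i$ from chain $i$, and give one unit to the probe. This multiflow is feasible and optimal. Number first the item commodities that it uses, then the probes, then the rest. The greedy algorithm reproduces this multiflow, since each of the first commodities is limited by the edge of its item and each probe is then limited by its stem. □

## 4. A numbering with small loss

We now show that the instances of Theorem 1 are the worst possible with one junction, and the worst up to a constant factor in general. We start from a maximum multiflow and give up a few units in order to create spare capacity. We then move flow between commodities until one of them carries either nothing or exactly what the greedy algorithm would give it. Subsection 4.1 states the procedure, subsection 4.2 shows that a move is always available, and subsection 4.3 bounds the loss and the running time.

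4.1. **The numbering procedure.** Let $P$ be a finite family of directed paths of $T$, with repetitions allowed. An edge is *shared* if it lies on at least two members of $P$. A *shift* of $P$ is a nonzero vector $d\in\mathbb R^P$ such that

$$\sum_{p\in P}d_p\ge0\qquad\text{and}\qquad d(e)\le0\ \text{ for every shared edge }e.$$

For an inlet $a$, let $Q_a$ be the longest directed path that ends with $a$ and contains no other inlet. It is found by walking backwards from the tail of $a$ until a root or a junction is reached. The *class* $P_a$ consists of the paths of $P$ whose first inlet is $a$.

The classes are disjoint, and every path of $P_a$ begins with a final segment of $Q_a$. We may therefore compare the sources of these paths: a source is *later* if it is closer to $a$. The inlet $a$ is *exposed* if $P_a$ is nonempty and exactly one of its paths has the latest source.

In the procedure, $P$ is the family of paths of the *active* commodities. We write $\bar u_e$ for the capacity left on $e$ by the commodities already numbered, and $\bar b_k=\min_{e\in p_k}\bar u_e$.

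> **procedure** *Numbering*;
>
> **input:** an instance whose bottlenecks are at most $B$.
>
> **output:** a numbering of the commodities.
>
> **1.** Let $y$ be a maximum integral multiflow. Let $A$ contain all the inlets but one ($A=\emptyset$ if $J=0$).
>
> **2.** For each $a\in A$, remove $B-1$ units of $y$ in total from the commodities whose first inlet is $a$, taking earlier sources first. If they carry fewer units, remove all their flow. Declare active the commodities with $y_k>0$.
>
> **3. while** some commodity is active, apply the first rule that is applicable:
>
> (R1) If $y_k=0$ for an active $k$, deactivate $k$.
>
> (R2) If $y_k=\bar b_k$ for an active $k$, give $k$ the next number, subtract $y_k$ from $\bar u$ along $p_k$, and deactivate $k$.
>
> (R3) If $J\ge2$ and $P_a=\{p_k\}$ for some $a\in A$, deactivate $k$.
>
> (R4) Form a family $\widehat P$ from $P$ as follows. For each exposed $a\in A$ with $|P_a|\ge2$, prolong the path of $P_a$ with the latest source backwards along $Q_a$, as far as the nearest source of another path of $P_a$. Find a shift $d$ of $\widehat P$ with entries in $\{-1,0,1\}$. Replace $y$ by $y+\theta d$, where $\theta$ is the largest integer that keeps $0\le y_k\le\bar b_k$ for all active $k$.
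>
> **4.** Give the last numbers, in any order, to the commodities not yet numbered.
>
> **end** *Numbering*;

The prolonged paths serve only to compute $d$. The commodities keep their original paths.

4.2. **Existence of a shift.** The next lemma uses duality to describe the families that have no shift.

**Lemma 2.** *If a nonempty family $P$ has no shift, then two distinct inlets are exposed. If $J=1$, they can be chosen so that each of their classes has at least two paths.*

*Proof.* Let $H(p)$ be the set of shared edges of a path $p$. We begin with three facts.

(i) $H(p)\neq\emptyset$. Otherwise the unit vector of $p$ is a shift.

(ii) $H(p)\not\subseteq H(q)$ for distinct members $p,q$. Otherwise $d_p=1$, $d_q=-1$ defines a shift.

(iii) If distinct members $p,q$ have the same last shared edge, then they enter some junction by different inlets, and each has a shared edge before that junction. To see this, let $v$ be the first vertex of their common subpath. By (ii), each of them has a shared edge before $v$, and they enter $v$ by different edges.

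Apply Stiemke's theorem to the inequalities that define a shift. After scaling, we obtain numbers $c_e>0$ on the shared edges such that

$$\sum_{e\in H(p)}c_e=1\qquad\forall p\in P.$$

Put $c_e=0$ on the other edges. Since $T$ is a tree, there is a *height* function $h$ on $V$ with $h(w)-h(v)=c_{(v,w)}$ for every edge $(v,w)$. Every path of $P$ rises by exactly 1. Let $\eta$ be the greatest height of a source, and let $P^*$ consist of the paths whose source has height $\eta$.

Let $p\in P^*$ and let $g(p)$ be its last shared edge. The head of $g(p)$ has height $\eta+1$, and no sink is higher. So every path through $g(p)$ belongs to $P^*$ and has $g(p)$ as its last shared edge. There are at least two such paths. By (iii), $p$ contains an inlet; let $a(p)$ be its first one.

Define a bipartite multigraph $G$ with the inlets $a(p)$ as the nodes of one side and the edges $g(p)$ as the nodes of the other side. Each $p\in P^*$ gives a link between $a(p)$ and $g(p)$. We have just seen that all nodes of the second side have degree at least 2.

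We claim that $G$ is a forest. Suppose that it has a cycle, possibly of length two. Let $d$ be alternately $+1$ and $-1$ along the cycle, and 0 elsewhere. Fix a shared edge $e$, and let $\chi$ be the indicator function of the component of $T-e$ containing the head of $e$. Writing $s_p,t_p$ for the ends of $p$, we have

$$d(e)=\sum_p d_p\,\big(\chi(t_p)-\chi(s_p)\big).$$

If two paths of $P^*$ have the same last shared edge, their sinks are joined in $T$ by unshared edges. If they have the same first inlet $a$, their sources lie on $Q_a$ at the same height, so these sources are also joined by unshared edges. The terms of the sum therefore cancel in pairs, and $d(e)=0$. Thus $d$ is a shift, a contradiction.

The forest $G$ has at least two leaves, and all its leaves are on the side of the inlets. Let $a=a(p)$ be a leaf. Another path of $P_a$ starting at $s_p$ or later would start at height at least $\eta$. It would belong to $P^*$ and give a second link at $a$. Hence $a$ is exposed, and the first assertion follows.

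Now let $J=1$, and suppose that $P_a=\{p\}$ for such a leaf $a$. Let $R$ consist of $a$ and the edges of the component of $T-a$ containing the tail of $a$. Then $R$ is a rooted tree and $Q_a$ starts at its root. Every path other than $p$ that meets $R$ lies in $R-a$ and has no inlet. By (iii), applied to $p$ and another path through $g(p)$, the set $R$ contains a shared edge.

Let $g$ be a shared edge of $R$ with no shared edge below it in $R$. Every path through $g$ other than $p$ has $g$ as its last shared edge, so by (iii) there is at most one such path. Hence $g\in p$, and so $g\in Q_a$. It follows that all the shared edges of $R$ lie on $Q_a$.

Finally, take two paths through the first shared edge of $Q_a$. Each contains an initial segment of the sequence of shared edges of $Q_a$. If it is $p$, it contains the whole sequence. If it is not $p$, it has no other shared edge. In all cases the two sets of shared edges are nested, which contradicts (ii). □

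**Lemma 3.** *Whenever rule (R4) is reached, $\widehat P$ has a shift with entries in $\{-1,0,1\}$, and one can be found in polynomial time.*

*Proof.* Prolonging a path along $Q_a$ does not change its class. So an inlet $a\in A$ can be exposed in $\widehat P$ only if its class has a single path. If $J\ge2$, this is excluded because (R3) is not applicable. Since at most one inlet lies outside $A$, the conclusion of Lemma 2 fails for $\widehat P$ in each of the cases $J=0$, $J=1$ and $J\ge2$. Hence $\widehat P$ has a shift.

Scale this shift so that its largest absolute entry is 1, and let $\sigma=\pm1$ be such an entry, in position $q$. Maximize $\sum_p d_p$ subject to

$$d_q=\sigma,\qquad -1\le d_p\le1\ \ \forall p\in\widehat P,\qquad d(e)\le0\ \text{ for every shared edge } e \text{ of }\widehat P.$$

The optimum is nonnegative. By total unimodularity it is attained at an integral vertex, which is the required shift. Trying all $q$ and $\sigma$ takes at most $2K$ linear programs. □

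4.3. **Loss and complexity of the procedure.** We must check that the capacity freed in step 2 is enough for all the prolongations. For $a\in A$ and $e\in E$ we define a *reserve* $\rho_a(e)$. It is 0 unless $e$ belongs to $Q_a$ and to some path of $P_a$. In that case,

$$\rho_a(e)=\begin{cases}0&\text{if all paths of }P_a\text{ contain }e,\\ \min(y_k,B-1)&\text{if }p_k\text{ is the only path of }P_a\text{ that avoids }e,\\ B-1&\text{if at least two paths of }P_a\text{ avoid }e.\end{cases}$$

Deactivating a commodity never increases a reserve. In the next lemma, $y(e)$ counts active commodities only.

**Lemma 4.** *Throughout step 3, $y$ is integral and satisfies*

$$0\le y_k\le\bar b_k\quad\text{for every active }k,\tag{1}$$

$$y(e)+\sum_{a\in A}\rho_a(e)\le\bar u_e\quad\text{for every shared edge }e\text{ of }P.\tag{2}$$

*Proof.* We use induction on the number of rules applied. Note that (1) and (2) together imply $y(e)\le\bar u_e$ on every edge.

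After step 2, (1) is clear. Suppose that $\rho_a(e)>0$. Then $e\in Q_a$, and some commodity of the class of $a$ passing through $e$ has kept positive flow. So $B-1$ units were removed from commodities of this class whose sources are no later than its source. All these commodities use $e$. As the classes are disjoint, (2) follows.

Rules (R1) and (R3) only deactivate a commodity, so they preserve (1) and (2). Rule (R2) subtracts the same amount from $y(e)$ and $\bar u_e$ and increases no reserve, so it preserves (2). It also preserves $y(e)\le\bar u_e$ on all edges, which gives (1).

When (R4) is applied, we have $1\le y_k\le\bar b_k-1\le B-1$ for every active $k$. Condition (1) is preserved by the choice of $\theta$. A reserve $\rho_a(e)$ depends on $y$ only in the middle case of its definition, and this case occurs exactly when $e$ is one of the edges added to $p_k$ in $\widehat P$. Such a reserve equals $y_k$ before the move and is at most $y_k+\theta d_k$ after it. Thus the left side of (2) increases by at most $\theta\,d(e)$, where $d(e)$ is computed in $\widehat P$. An edge shared in $P$ is shared in $\widehat P$, so $d(e)\le0$ and (2) is preserved. □

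**Theorem 3.** *Consider an instance with $r$ roots, $J$ junctions and all bottlenecks at most an integer $B$. The procedure Numbering runs in polynomial time, and its numbering has loss at most*

$$(r-1)(B-1)\quad\text{if }J\le1,$$

$$2(r+J-2)(B-1)\le(4r-6)(B-1)\quad\text{if }J\ge2.$$

*Proof.* In (R4) the vector $d$ is nonzero and has entries in $\{-1,0,1\}$, so the move brings some $y_k$ to 0 or to $\bar b_k$. The next rule therefore deactivates a commodity. Hence at most $2K$ rules are applied, and by Lemma 3 the running time is polynomial.

Run the greedy algorithm with the resulting numbering. The commodities numbered by (R2) come first, and each receives exactly the amount recorded by that rule. Let $\Psi$ be the sum of the amounts recorded so far and of the $y_k$ over the active commodities. The greedy value is at least the final value of $\Psi$.

After step 2 we have $\Psi\ge\Phi^*-|A|(B-1)$. Rules (R1), (R2) and (R4) do not decrease $\Psi$. If $J\le1$, then $|A|=r-1$ and (R3) is never used, which gives the first bound.

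If $J\ge2$, then $|A|=r+J-2\le2r-3$. Rule (R3) is used at most once for each $a\in A$. Each use decreases $\Psi$ by at most $B-1$, because (1) holds and (R2) is not applicable. This gives the second bound. □

## 5. Conclusion

The greedy algorithm of [4] cannot be made optimal on all directed trees by any choice of numbering. By Theorems 1 and 3, the worst-case loss of the best numbering is exactly $(r-1)(B-1)$ in trees with $r$ roots, at most one junction and bottlenecks at most $B$. For $r=1$ this recovers the existence of an optimal numbering in rooted trees, and for $r=2$ it settles all directed trees. Reversing the edges gives the same statements with $r$ counting the vertices that no edge leaves, and $J$ those that several edges leave. The procedure of section 4 starts from a maximum multiflow, so it shows that the examples are extremal but does not give a faster multiflow algorithm.

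Three questions remain open. For arbitrary directed trees we have determined the worst-case loss only up to a factor of 4, and we do not know whether it can exceed $(r-1)(B-1)$. The instances of Theorem 1 have size exponential in $r$, and we do not know whether this is necessary. Finally, our tight bounds are additive. The worst *ratio* of the best greedy value to $\Phi^*$ is at least $1/2$ by [8] and at most $6/7$ by the example of section 2.
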